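# A Scalar Proof of the Error Bound for Spectral Mixture Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Song & Park (2022) bound the spectral norm error of the random Fourier feature approximation of a Spectral Mixture kernel matrix. Their proof applies the matrix Bernstein inequality after a long estimate of the matrix variance. We give a short proof that needs neither step. We bound the exponential moment of a single entry of the error matrix, and then average over the entries by Jensen's inequality. No concentration theorem is quoted, and the only fact about matrices that we use is that the spectral norm is at most the Frobenius norm. The resulting bound is also stronger: it holds in the Frobenius norm, has prefactor 2 instead of the number of data points, and allows any allocation of the spectral points.

## 1. Introduction

A Gaussian process with the Spectral Mixture (SM) kernel of Wilson & Adams (2013) can describe a wide range of stationary covariances, but its $N\times N$ Gram matrix is expensive to work with. Random Fourier features (Rahimi & Recht, 2008) replace this matrix by a low-rank estimator built from $M$ sampled frequencies, called spectral points. To rely on the estimator, one needs to know how likely a large error is.

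Jung et al. (2022) answer this question in their Proposition 3.1, the basic approximation guarantee of their inference method. They write the error as a sum of independent random matrices, bound the square of each summand in the positive semidefinite order, and estimate the resulting sine-cosine cross terms. They then apply the matrix Bernstein inequality, whose proof in Tropp (2015) rests on Lieb's concavity theorem. Later versions of the bound use the same inequality (Li et al., 2024; Yang et al., 2025).

We show that the bound follows from a calculation on one matrix entry. The proof uses two observations:

- The cosine of a Gaussian variable has variance at most $1/2$, whatever its mean. Hence all entries of the error matrix satisfy the same exponential moment bound.
- The function $u\mapsto\cosh\sqrt u$ is convex. Hence the root mean square of the entries satisfies that bound too, however the entries depend on each other.

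This gives the following improvements:

- **Simplicity**: the proof uses a Taylor series and the inequalities of Jensen and Markov.
- **Strength**: we obtain the published bound for every $\epsilon>0$, with a larger norm and better constants.
- **Generality**: the mixture components may receive different numbers of spectral points.

## 2. Preliminaries

**Spectral Mixture (SM) Kernel:** Fix weights $w_q>0$, means $\mu_q\in\mathbb R^D$ and covariances $\Sigma_q=\mathrm{diag}(\sigma_q^2)$ for $q=1,\dots,Q$. The SM kernel is $k_{\mathrm{SM}}=\sum_q w_qk_q$, where

$$
k_q(\tau)=\mathrm E_{s\sim\mathcal N(\mu_q,\Sigma_q)}\big[\cos(2\pi s^T\tau)\big]
=e^{-2\pi^2\tau^T\Sigma_q\tau}\cos(2\pi\mu_q^T\tau). \tag{1}
$$

The second equality is the formula for the Gaussian characteristic function. Jung et al. print $(\sigma_q^T\tau)^2$ in place of $\tau^T\Sigma_q\tau$, but their proof uses the expectation in Eq. (1). Our argument is valid for any covariances $\Sigma_q$.

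For fixed inputs $x_1,\dots,x_N\in\mathbb R^D$, let $K$ be the Gram matrix with entries $K_{nl}=k_{\mathrm{SM}}(x_n-x_l)$.

**Random Fourier Feature (RFF):** Fix integers $m_q\ge1$ with total $M=\sum_qm_q$. Draw independent spectral points $s_{q,i}\sim\mathcal N(\mu_q,\Sigma_q)$ for $q\le Q$ and $i\le m_q$. The $n$-th row of the feature matrix $\Phi\in\mathbb R^{N\times2M}$ lists the pairs

$$
\sqrt{w_q/m_q}\,\big(\cos(2\pi s_{q,i}^Tx_n),\ \sin(2\pi s_{q,i}^Tx_n)\big).
$$

The estimator is $\hat K=\Phi\Phi^T$. By the cosine difference formula, the error $\Delta=\hat K-K$ has entries

$$
\Delta_{nl}=\sum_{q=1}^Q\sum_{i=1}^{m_q}\frac{w_q}{m_q}\Big(\cos(2\pi s_{q,i}^T\tau)-k_q(\tau)\Big),\qquad \tau=x_n-x_l. \tag{2}
$$

**Matrix Norms:** We write $\|A\|_2$ for the spectral norm and $\|A\|_F=(\sum_{n,l}A_{nl}^2)^{1/2}$ for the Frobenius norm. Applying the Cauchy–Schwarz inequality to each row gives $\|A\|_2\le\|A\|_F$.

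## 3. Methodology

We first state a bound for an arbitrary allocation of spectral points, and then specialize it to the setting of Jung et al. (2022).

### 3.1. Error Bound for Any Allocation

The weights and the allocation enter the bound through two numbers,

$$
V=\sum_{q=1}^Q\frac{w_q^2}{m_q},\qquad b=\max_q\frac{w_q}{m_q}.
$$

**Proposition 3.1.** *For every $t>0$,*

$$
\Pr\big(\|\hat K-K\|_F\ge Nt\big)\le2\exp\left(\frac{-t^2}{V+4bt/3}\right). \tag{3}
$$

*The proof is in Appendix A.1.*

The right side of Eq. (3) is the scalar Bernstein bound for a single entry $\Delta_{nl}$. The proposition says that the root mean square $\|\Delta\|_F/N$ of all $N^2$ entries satisfies it as well. Nothing is lost in this passage because we average exponential moments over the entries instead of taking a union bound.

### 3.2. Error Bound for Equal Allocation

The second inequality below is Proposition 3.1 of Jung et al. (2022).

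**Corollary 3.2.** *Suppose that $m_1=\dots=m_Q=M/Q$, and put $W_0=(\sum_qw_q^2)^{1/2}$. For every $\epsilon>0$,*

$$
\Pr\big(\|\hat K-K\|_F\ge\epsilon\big)\le2\exp\left(\frac{-3\epsilon^2M}{NW_0Q\,(3NW_0+4\epsilon)}\right), \tag{4}
$$

*and consequently*

$$
\Pr\big(\|\hat K-K\|_2\ge\epsilon\big)\le N\exp\left(\frac{-3\epsilon^2M}{NW_0Q\,\big(6\|K\|_2+3NW_0\sqrt Q+8\epsilon\big)}\right). \tag{5}
$$

*The proof is in Appendix A.2.*

Comparing the two denominators explains why a scalar proof is possible. The benefit of matrix concentration is a variance term governed by $\|K\|_2$, which can be much smaller than $NW_0$. However, Eq. (5) also contains the term $3NW_0\sqrt Q$, and this term already covers the variance of the whole Frobenius error.

## 4. Related Work

**Matrix Concentration for RFF.** Lopez-Paz et al. (2014) applied the matrix Bernstein inequality to RFF Gram matrices, and Jung et al. (2022) adapted their argument to the SM kernel. Li et al. (2024, Theorem 4.3) prove a similar bound for latent variable models, and Yang et al. (2025) treat a non-stationary mixture kernel, both by the same method. We know of no earlier proof of Eq. (5) that avoids matrix concentration.

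**Scalar Concentration for RFF.** Sutherland & Schneider (2015) give the variance formula that we use in Lemma A.1. They also note the bound $1/2$ for the Gaussian kernel, which is the case $\mu_q=0$.

Two other scalar approaches are well known. One combines Hoeffding's inequality with a union bound (Rahimi & Recht, 2008). The other applies McDiarmid's inequality to a norm of the error (Rahimi & Recht, 2009; Sriperumbudur & Szabó, 2015). In their standard forms, both give an exponent of at most $t^2/(2V)$, where $t=\epsilon/N$. The exponent in Eq. (5) is

$$
\frac{t^2}{\kappa V},\qquad \kappa=\sqrt Q+\frac{2\|K\|_2}{NW_0}+\frac{8t}{3W_0}.
$$

Here $\kappa$ is close to 1 when $Q=1$, $t$ is small, and the inputs are numerous and far apart. Those standard bounds therefore do not give Eq. (5) at full strength.

**Concentration in Hilbert Space.** The closest earlier result is the Bernstein inequality for sums of independent vectors in a Hilbert space (Pinelis & Sakhanenko, 1986; Pinelis, 1994). We take from that work the idea of bounding the hyperbolic cosine of a norm, and Eq. (3) could also be deduced from that theorem and Lemma A.1. The general theorem requires control of the norm as each random vector is added. Here all coordinates satisfy the same scalar bound, so one use of Jensen's inequality replaces that analysis.

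Such averaging is a familiar way to pass from scalar to $L^p$-valued moment inequalities, and the Taylor estimate in Eq. (6) is the classical proof of Bernstein's inequality (see Boucheron et al., 2013, Chapter 2). Our contribution is to show that these elementary steps suffice for Eq. (5).

## 5. Conclusion

The SM kernel error bound of Jung et al. (2022) follows from an exponential moment bound for one entry and an average over the entries. The same argument removes the factor $\sqrt Q$ and the term $\|K\|_2$, replaces the prefactor $N$ by 2, and covers unequal allocations such as those produced by their weighted sampling.

## References

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Jung, Y., Song, K., and Park, J. Approximate inference for spectral mixture kernel. arXiv:2006.07036, 2020.

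Jung, Y., Song, K., and Park, J. Efficient approximate inference for stationary kernel on frequency domain. In *International Conference on Machine Learning*, PMLR 162, 2022.

Li, Y., Lin, Z., Yin, F., and Zhang, M. M. Preventing model collapse in Gaussian process latent variable models. In *International Conference on Machine Learning*, 2024. arXiv:2404.01697.

Lopez-Paz, D., Sra, S., Smola, A., Ghahramani, Z., and Schölkopf, B. Randomized nonlinear component analysis. In *International Conference on Machine Learning*, pp. 1359–1367, 2014.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

Pinelis, I. F. and Sakhanenko, A. I. Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30(1):143–148, 1986.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, pp. 1177–1184, 2008.

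Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *Advances in Neural Information Processing Systems*, pp. 1313–1320, 2009.

Sriperumbudur, B. K. and Szabó, Z. Optimal rates for random Fourier features. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02155.

Sutherland, D. J. and Schneider, J. On the error of random Fourier features. In *Uncertainty in Artificial Intelligence*, 2015. arXiv:1506.02785.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

Wilson, A. and Adams, R. Gaussian process kernels for pattern discovery and extrapolation. In *International Conference on Machine Learning*, pp. 1067–1075, 2013.

Yang, Z., Li, Y., Lin, Z., Zhang, M. M., and Olmos, P. M. Multi-view oriented GPLVM: Expressiveness and efficiency. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2502.08253.

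## A. Proofs

### A.1. Proof for Proposition 3.1

Lemma A.1 bounds the variance of one summand in Eq. (2), and Lemma A.2 passes from the entries to the norm.

**Lemma A.1.** *If $s\sim\mathcal N(\mu_q,\Sigma_q)$, then $\mathrm{Var}\big(\cos(2\pi s^T\tau)\big)\le1/2$ for every $\tau$.*

*Proof.* Put $\rho=e^{-2\pi^2\tau^T\Sigma_q\tau}\le1$ and $\alpha=2\pi\mu_q^T\tau$. Since $\cos2\alpha\le\cos^2\alpha$, Eq. (1) gives

$$
k_q(2\tau)=\rho^4\cos2\alpha\le\rho^2\cos^2\alpha=k_q(\tau)^2.
$$

By the double angle formula, the variance is $\frac12+\frac12k_q(2\tau)-k_q(\tau)^2\le\frac12$. □

**Lemma A.2.** *For every $A\in\mathbb R^{N\times N}$ and $\lambda>0$,*

$$
\cosh\big(\lambda\|A\|_F/N\big)\le\frac1{N^2}\sum_{n,l}\cosh(\lambda A_{nl}).
$$

*Proof.* The function $\cosh(\lambda\sqrt u)=\sum_{j\ge0}\lambda^{2j}u^j/(2j)!$ is convex for $u\ge0$, since each term is. Apply Jensen's inequality to the $N^2$ numbers $A_{nl}^2$. □

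*Proof of Proposition 3.1.* Put $c=2b/3$ and $\lambda=2t/(V+2ct)$, so that $1-c\lambda=V/(V+2ct)>0$.

Fix an entry $\Delta_{nl}$. Its summands $Y$ in Eq. (2) are independent, have mean zero, and satisfy $|Y|\le2b$. By Lemma A.1, their variances add up to at most $V/2$. Expanding the exponential and using $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we get for each summand

$$
\mathrm E\big[e^{\pm\lambda Y}\big]
\le1+\mathrm E[Y^2]\sum_{j\ge2}\frac{\lambda^j(2b)^{j-2}}{j!}
\le1+\frac{\lambda^2\,\mathrm E[Y^2]}{2(1-c\lambda)}. \tag{6}
$$

Use $1+x\le e^x$, multiply over the summands, and average the two signs. This gives

$$
\mathrm E\big[\cosh(\lambda\Delta_{nl})\big]\le\exp\left(\frac{\lambda^2V}{4(1-c\lambda)}\right)=e^{\lambda t/2}.
$$

This holds for every entry, so by Lemma A.2 it also holds with $\|\Delta\|_F/N$ in place of $\Delta_{nl}$. Markov's inequality and $\cosh x\ge e^x/2$ now give

$$
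\Pr\big(\|\Delta\|_F\ge Nt\big)\le\frac{e^{\lambda t/2}}{\cosh(\lambda t)}\le2e^{-\lambda t/2}=2\exp\left(\frac{-t^2}{V+4bt/3}\right).\qquad\square
$$

### A.2. Proof for Corollary 3.2

With $m_q=M/Q$, we have $V=QW_0^2/M$ and $b\le QW_0/M$. For $t=\epsilon/N$, it follows that

$$
\frac{t^2}{V+4bt/3}\ge\frac{3\epsilon^2M}{NW_0Q\,(3NW_0+4\epsilon)},
$$

so Proposition 3.1 gives Eq. (4).

If $N=1$, then $\Delta=0$ by Eq. (2), and Eq. (5) is immediate. If $N\ge2$, then Eq. (5) follows from Eq. (4), because

$$
\|\Delta\|_2\le\|\Delta\|_F,\qquad 2\le N,\qquad 3NW_0+4\epsilon\le6\|K\|_2+3NW_0\sqrt Q+8\epsilon.\qquad\square
$$

## B. Limitations

- Passing through the Frobenius norm is enough for Eq. (5), but it does not give the best possible spectral norm bound. When $\|K\|_2\ll NW_0$, matrix concentration can do better than both Eqs. (4) and (5) (see Tropp, 2015, Section 6.5). A bound of that kind, without the term $3NW_0\sqrt Q$, is stated in the preprint of Jung et al. (2020). It differs from the published proposition, and we make no claim about it.
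- Lemma A.1 uses the Gaussian form of the mixture components. For other spectral distributions, the variance is at most 1, and the same proof gives Eq. (3) with $2V$ in place of $V$.
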